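# How Far Quantum Sketches Can Improve Containment Min Hash When No Hash Function Is Shared

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment min hash estimates the fraction of a small set $A$ that lies in a large set $B$ from a sample of $A$ and a Bloom filter of $B$. The two sketches need no common hash function, but the filter has size linear in $|B|$. We determine how far this can be improved by classical or quantum sketches prepared without shared randomness or entanglement.

Let $|A|=m\le|B|=n$, let $\varepsilon\le 1/32$, and put $q=n/m$ and $k=\varepsilon^{-2}$. Suppose that $m\ge48k$ and that the universe has size $u\ge2n$. Up to factors $O(\log u)$, sketches of $a$ and $b$ qubits can estimate every containment to within $\varepsilon$, with probability $2/3$, if and only if
$$a\ge k,\qquad b\ge kq,\qquad\text{and either}\quad ab\ge kn\quad\text{or}\quad a\ge kq .$$
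Containment min hash with a truncated filter attains the first alternative, and quantum fingerprints attain the second. If $q$ is large, $u\le q^{O(1)}$ and $a\le kq^{1-\Omega(1)}$, the size of the truncated filter is optimal up to a constant factor. The proof also gives a partial Boolean function for which classical simultaneous messages with a public coin are exponentially shorter than quantum messages without one.

Keywords: *Min hash, containment, Bloom filter, quantum fingerprinting, simultaneous messages, lower bounds.*

## 1. Introduction

Min hash [5] becomes expensive when the sets being compared differ greatly in size. If their size ratio is $q$ and the containment is bounded away from zero, it uses about $kq$ hashes to reach relative error $\varepsilon=k^{-1/2}$. Koslicki and Zabeti [14] reduced this to about $k$ by sampling only the small set and looking up the samples in a Bloom filter of the large one. The price is a filter with $\Theta(n)$ bits.

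Their method has a second advantage over min hash: the sample can be drawn without knowing any random choice made for the filter. We call such sketches *uncoordinated*. This is the appropriate model when the sets may depend on every publicly agreed seed [17]. With a shared random hash function, Broder's modular sampling [5] and FracMinHash [12] need only $O(k)$ elements of $A$ and $O(kq)$ elements of $B$. Lower bounds in that setting were given by Pagh, Stöckel and Woodruff [19]. We ask whether uncoordinated sketches can keep the short sample and avoid the long filter.

For classical sketches there is a familiar obstruction. Testing the equality of two $n$-bit strings from independently prepared messages requires the product of their lengths to be $\Omega(n)$, and this is tight [1, 2, 18]. The bound persists if one message is quantum [4, 9]. When both are quantum it fails completely, since fingerprints of $O(\log n)$ qubits suffice [6]. More generally, quantum messages can replace a public coin in any simultaneous protocol for a Boolean function, at a cost exponential in the message length [21]. Quantum sketches are therefore a natural candidate for removing the filter.

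We show that they can remove it, but only by giving up the saving that containment min hash was designed to obtain. Under the assumptions in the abstract, if the sketch of $A$ has fewer than a small constant times $kq$ qubits, then $ab=\Omega(kn)$. A refinement accounts for the logarithmic cost of storing a sampled element. We know of no earlier product bound for containment that allows both sketches to be quantum and to be measured jointly. Bounds that remain valid with a shared hash function, such as the usual one-way information bounds, cannot give it.

The idea can be seen in one example. Let $A$ be a random $m$-subset of $B$, and let $|A\rangle$ be the uniform superposition of its elements. Averaged over $A$, this fingerprint is
$$\frac{m-1}{n-1}\,|B\rangle\langle B|+\frac{n-m}{n-1}\cdot\frac1n\sum_{y\in B}|y\rangle\langle y| .$$
Apart from a term of weight at most $1/q$, it is one classical sample. We prove a version of this for *every* short quantum sketch, on a suitable input distribution, by expanding the square root of its density matrix. Once one sketch has been made classical, we apply the conditioning method of Bottesch, Gavinsky and Klauck [4].

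## 2. Methods

We first fix the model and give the two upper bounds. We then develop the tools for the lower bound.

### 2.1. Preliminaries

#### 2.1.1. Uncoordinated sketches

The containment index is $C(A,B)=|A\cap B|/|A|$. Throughout, $|A|=m$ and $|B|=n$, the universe has $u$ elements, and
$$0<\varepsilon\le\tfrac1{32},\qquad k=\varepsilon^{-2},\qquad 48k\le m\le n,\qquad q=n/m,\qquad u\ge2n. \tag{2.1}$$

An *$(a,b)$-scheme*, where $a,b\ge1$, encodes $A$ in $a$ qubits and $B$ in $b$ qubits. Each encoder has its own finite random seed. The seeds are independent, and no entanglement is shared. The estimator receives both sketches and both seeds, and may perform any joint measurement. For every pair $(A,B)$, its output must be within $\varepsilon$ of $C(A,B)$ with probability at least $2/3$.

Seeds are not counted in the sizes, so each encoder may use ideal hash functions. A similar convention appears in [13]. We include the seeds in the two mixed states, which we denote by $\rho(A)$ and $\omega(B)$. The estimator thus measures $\rho(A)\otimes\omega(B)$.

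#### 2.1.2. Information inequalities

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm, and $\operatorname{dist}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Relative entropy $D$ and mutual information $I$ are measured in nats.

We use the chain rule, data processing, joint convexity of $D$, and Pinsker's inequality $\operatorname{dist}(\rho,\sigma)^2\le D(\rho\|\sigma)/2$; see [20]. The seeds are independent of the inputs, so Holevo's bound shows that the two states carry at most $a\ln2$ and $b\ln2$ nats about their inputs. Data processing also gives, for distributions $P,Q$ and an event $F$,
$$P(F)\ln\frac1{Q(F)}\le D(P\|Q)+\ln2. \tag{2.2}$$

#### 2.1.3. The Hoeffding decomposition

Let $V$ be a Hermitian matrix-valued function of independent variables $(Y_g)$, and let $\mathbb E_g$ average over $Y_g$. The Hoeffding decomposition [11] is $V=\sum_SV_S$, where
$$V_S=\prod_{g\in S}(1-\mathbb E_g)\prod_{g\notin S}\mathbb E_g\,V .$$
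The component $V_S$ is Hermitian and depends only on $Y_S$. If $S\ne S'$, averaging over a variable in their symmetric difference gives $\mathbb E\,V_SV_{S'}=0$. Consequently,
$$\mathbb E\,V^2=\sum_S\mathbb E\,V_S^2,\qquad \sum_S|S|\,\mathbb E\|V_S\|^2=\sum_g\mathbb E\|V-\mathbb E_gV\|^2. \tag{2.3}$$

### 2.2. Two sketching methods

#### 2.2.1. Containment min hash

We use the method of [14] with one hash function and allow the filter to be truncated. A filter with false positive rate $p$ accepts an expected fraction $C+(1-C)p$ of $A$, so we subtract $p$ and also divide by $1-p$.

**Proposition 2.1.** *If integers $\alpha\le m$ and $L\le n$ satisfy $\alpha L\ge48kn$, there is a classical $(\alpha\lceil\log_2u\rceil,L)$-scheme.*

*Proof.* Store a uniformly random $\alpha$-subset $A'$ of $A$. Build a Bloom filter $\tilde B$ of length $n$ with one uniformly random hash function $h$, and store its first $L$ bits. Let $\hat p$ be the fraction of stored bits that equal one, and put $\beta=L/n$. When $\hat p\le7/8$, output
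$$\hat C=\frac1{\alpha\beta}\sum_{y\in A',\ h(y)\le L}\frac{\tilde B_{h(y)}-\hat p}{1-\hat p}.$$
The filter bits have mean at most $3/4$ and nonpositive covariances. Chebyshev's inequality gives $P(\hat p>7/8)\le16/L\le1/6$.

The elements of $B$ contribute $|\{y\in A'\cap B:h(y)\le L\}|/(\alpha\beta)$. This has mean $C$ and variance at most $1/(\alpha\beta)$, since the indicators being counted have nonpositive covariances.

Now condition on $A'$ and on $h|_B$, with $\hat p\le7/8$. The terms belonging to elements of $A'\setminus B$ are independent and centered, and each has second moment $\beta\hat p/(1-\hat p)\le7\beta$. Hence
$$\mathbb E\big[(\hat C-C)^2\,1_{\hat p\le7/8}\big]\le\frac8{\alpha\beta}\le\frac{\varepsilon^2}6 .$$
The total failure probability is at most $1/3$. □

#### 2.2.2. Quantum fingerprints

The second method is a direct use of the swap test [6].

**Proposition 2.2.** *There is an $(a,b)$-scheme with $a=b=\lceil12kq\rceil\lceil\log_2(u+1)\rceil$.*

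*Proof.* Adjoin a basis vector $|\bot\rangle$ to the universe. Use $\lceil12kq\rceil$ copies of $(|\bot\rangle+|A\rangle)/\sqrt2$ and of $(|\bot\rangle+|B\rangle)/\sqrt2$. Since $\langle A|B\rangle=C/\sqrt q$, a swap test accepts with probability
$$\tfrac12+\tfrac18\big(1+C/\sqrt q\big)^2 .$$
The derivative in $C$ is at least $1/(4\sqrt q)$. By Chebyshev's inequality, the tests estimate this probability to within $\varepsilon/(4\sqrt q)$ with probability at least $2/3$. □

### 2.3. Replacing a short sketch by a sample

#### 2.3.1. The input distribution

Fix positive integers $\ell,w$ with $N=m\ell w\le n$. A *cell* is a triple $c=(j,l,i)\in[m]\times[\ell]\times[w]$. It belongs to *row* $j$ and to *group* $g=(j,l)$. Reserve two elements $(c,+1)$ and $(c,-1)$ of the universe for each cell. For $x\in\{\pm1\}^N$, let $B(x)$ consist of the elements $(c,x_c)$ and $n-N$ fixed additional elements.

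Let $\nu$ be a distribution on $x$ under which different groups are independent, and the bits within each group are unbiased and pairwise independent. The uniform distribution is the main example.

Put $\theta=32\varepsilon\le1$. We *draw $A$ from $x$* in two stages.

1. Independently for each group $g$, draw $Y_g\in[w]\times\{\pm1\}$ with
$$P_x\big(Y_g=(i,s)\big)=\frac{1+\theta s x_{g,i}}{2w}.$$
2. Independently for each row $j$, put one element in $A$. With probability $1/2$, *copy* the element named by $Y_{(j,l)}$ for a uniform $l\in[\ell]$. Otherwise take a uniform element among the $2\ell w$ elements of the row.

Thus the rows are independent, and each element $(c,s)$ is chosen by its row with probability $(1+\theta sx_c/2)/(2\ell w)$. If $x\sim\nu$, the marginal distribution of $Y$ is uniform. Define
$$\bar\rho(Y)=\mathbb E[\rho(A)\mid Y],\qquad V(Y)=\sqrt{\bar\rho(Y)},\qquad \rho_x=\mathbb E_{Y\sim P_x}V(Y)^2 .$$
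The state $\rho_x$ is the average sketch of a set drawn from $x$. From now on, $V_S$ denotes the Hoeffding components of $V$ under the uniform distribution.

#### 2.3.2. The square root has small average degree

The following inequality uses a standard integral representation of relative entropy; compare [16].

**Lemma 2.3.** *Let $\rho,\sigma$ be states and let $\ell\ge1$. If $\tau\succeq\rho$, $\tau'\succeq\ell\sigma$ and $\tau-\tau'=\rho-\sigma$, then*
$$\|\sqrt\tau-\sqrt{\tau'}\|^2\le\frac{4D(\rho\|\sigma)}{\ln(1+\ell)} .$$

*Proof.* Put $G=\rho-\sigma$. For $P,Q\succeq0$, define
$$F(P,Q)=\sup_Z\big\{2\operatorname{Re}\operatorname{tr}(Z^*G)-\operatorname{tr}(Z^*PZ)-\operatorname{tr}(ZQZ^*)\big\}.$$
This is nonincreasing in $P$ and in $Q$. If $P$ and $Q$ have orthonormal eigenvectors $e_i$ and $f_j$, with eigenvalues $r_i$ and $s_j$, then maximizing entry by entry gives
$$F(P,Q)=\sum_{i,j}\frac{|e_i^*Gf_j|^2}{r_i+s_j},$$
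where $0/0=0$. For $(P,Q)=(\tau,\tau')$ we have $e_i^*Gf_j=(r_i-s_j)e_i^*f_j$. Since $(\sqrt r-\sqrt s)^2\le(r-s)^2/(r+s)$, it follows that
$$\|\sqrt\tau-\sqrt{\tau'}\|^2\le F(\tau,\tau')\le F(\rho,\ell\sigma).$$

Now let $(r_i,e_i)$ and $(s_j,f_j)$ be the eigenpairs of $\rho$ and $\sigma$, and put $c_{ij}=|e_i^*f_j|^2$. Then
$$F(\rho,\ell\sigma)=\sum_{i,j}c_{ij}\frac{(r_i-s_j)^2}{r_i+\ell s_j},\qquad D(\rho\|\sigma)=\sum_{i,j}c_{ij}\Big(r_i\ln\frac{r_i}{s_j}-r_i+s_j\Big).$$
We compare the two sums term by term, using
$$r\ln\frac rs-r+s=\int_0^\infty\frac{(r-s)^2}{r+ts}\,\frac{t\,dt}{(1+t)^2}\ge\frac{(r-s)^2}{r+\ell s}\int_0^\ell\frac{t\,dt}{(1+t)^2}.$$
The last integral equals $\ln(1+\ell)-\ell/(1+\ell)$, which is at least $\frac14\ln(1+\ell)$ for $\ell\ge1$. □

**Lemma 2.4.** *We have $\sum_S\mathbb E\|V_S\|^2=1$ and*
$$\sum_S|S|\,\mathbb E\|V_S\|^2\le d:=\frac{4a}{\log_2(1+\ell)} .$$

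*Proof.* Throughout the proof, $Y$ is uniform. The first claim follows by taking traces in (2.3).

Fix a row $j$ and the variables $Y_g$ of all other rows. Let $\rho_{j,z}$ be the average sketch when row $j$ contributes the element $z$ and the other rows follow stage 2. Let $\sigma_j$ be the uniform average of $\rho_{j,z}$ over $z$. If $z_l$ is the element named by $Y_{(j,l)}$, then
$$2\ell\,\bar\rho=\ell\sigma_j+\sum_{l=1}^{\ell}\rho_{j,z_l}.$$
Call this matrix $\tau$, and obtain $\tau'$ by replacing one summand $\rho_{j,z_l}$ with $\sigma_j$. The matrix $\tau'$ does not depend on $Y_{(j,l)}$. Conditional expectation minimizes squared distance, so Lemma 2.3 gives
$$\mathbb E\|V-\mathbb E_{(j,l)}V\|^2\le\frac{\mathbb E\|\sqrt\tau-\sqrt{\tau'}\|^2}{2\ell}\le\frac{2\,\mathbb E D(\rho_{j,z_l}\|\sigma_j)}{\ell\ln(1+\ell)} .$$
Sum over $l$ and $j$ and apply (2.3). With $z$ uniform in row $j$, we obtain
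$$\sum_S|S|\,\mathbb E\|V_S\|^2\le\frac2{\ln(1+\ell)}\sum_j\mathbb E D(\rho_{j,z}\|\sigma_j). \tag{2.4}$$

To bound this sum, let $A$ have one independent uniform element in each row. For $Z\subseteq[m]$, let $\rho^Z$ be the conditional average of $\rho(A)$ given the elements in the rows $Z$. Let $\phi(Z)$ be the information that the sketch carries about those elements. Then $0\le\phi\le a\ln2$. For $j\notin Z$, the chain rule gives
$$\delta_j(Z):=\phi(Z\cup\{j\})-\phi(Z)=\mathbb E D\big(\rho^{Z\cup\{j\}}\,\|\,\rho^Z\big).$$
By joint convexity, $\delta_j(Z)$ is nondecreasing in $Z$.

Let $Z_p$ contain each row independently with probability $p$, and put $\Phi(p)=\mathbb E\phi(Z_p)$. The derivative $\Phi'(p)=\sum_j\mathbb E\delta_j(Z_p\setminus\{j\})$ is then nondecreasing.

The pair $(\rho_{j,z},\sigma_j)$ is a mixture of pairs $(\rho^{Z\cup\{j\}},\rho^Z)$. Here $Z$ is the set of other rows that copy in stage 2, and the states are evaluated at $z$ and the copied elements. After averaging over $Y$, those elements are independent and uniform. Joint convexity therefore yields
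$$\sum_j\mathbb E D(\rho_{j,z}\|\sigma_j)\le\Phi'(\tfrac12)\le2\big(\Phi(1)-\Phi(\tfrac12)\big)\le2a\ln2 .$$
Substitute this in (2.4). □

#### 2.3.3. A classical substitute

A *substitute* for the sketch of $A$ is a pair of finite classical random variables $(X,R)$, with $X\in\{\pm1\}^N$, together with states $\tau_R$. We say that it has *information* $\iota$ and *error* $\eta$ if
$$\mathbb E_R\,D(P_{X|R}\|\nu)\le\iota,\qquad \mathbb E_X\operatorname{dist}\big(\rho_X,\ \mathbb E[\tau_R\mid X]\big)\le\eta .$$
The marginal of $X$ need not equal $\nu$.

The next proposition is the main step. Its conclusion resembles the classical junta approximation of Göös et al. [10]. Low-degree matrix square roots also occur, for a different purpose, in [15].

**Proposition 2.5.** *There is a substitute with information $\theta^2d$ and error $3\theta\sqrt{d/w}$, in which $R$ is a list of elements of expected length at most $d$.*

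*Proof.* Let $V^x_S$ be the Hoeffding components of $V$ under $P_x$, and compare the two matrices
$$\rho_x=\sum_S\mathbb E_{P_x}(V_S^x)^2,\qquad \sigma_x:=\sum_S\mathbb E_{P_x}V_S^2 .$$
The first identity is (2.3). Until the substitute is defined, expectations are over $x\sim\nu$ and $Y\sim P_x$. We claim that
$$\Delta^2:=\sum_S\mathbb E\|V_S-V_S^x\|^2\le\frac{2\theta^2d}{w}. \tag{2.5}$$
Both $\sum_S\mathbb E\|V_S\|^2$ and $\sum_S\mathbb E\|V_S^x\|^2$ equal one, so it suffices to bound the cross term.

Consider first scalar functions $f,h$ of one group. Write $f_0$ for the uniform mean of $f$, and $f_x$ for its mean under $P_x$. The two possibilities for $S$ together contribute
$$\mathbb E\big[\overline{f_0}\,h_x+\overline{(f-f_0)}\,(h-h_x)\big]=\mathbb E\big[\overline fh\big]-\mathbb E\big[\overline{(f_x-f_0)}\,(h_x-h_0)\big]=:\langle f,Kh\rangle,$$
where the inner product is that of the uniform measure. The operator $K$ is self-adjoint and fixes constants. By pairwise independence,
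$$\mathbb E|f_x-f_0|^2=\frac{\theta^2}{4w^2}\sum_{i=1}^w|f(i,+1)-f(i,-1)|^2\le\frac{\theta^2}{w}\,\mathbb E|f|^2 .$$
All eigenvalues of $K$ therefore lie in $[1-\theta^2/w,\,1]$.

The pairs $(x_g,Y_g)$ are independent across groups. On products of one-group functions, the cross term summed over $S$ thus factors into copies of the form above. By linearity, it is given on all functions by $K^{\otimes m\ell}$. Applying this to each matrix entry and using Lemma 2.4, we get
$$\sum_S\mathbb E\operatorname{tr}(V_SV_S^x)=\langle V,K^{\otimes m\ell}V\rangle\ge\sum_S\Big(1-\frac{\theta^2}w\Big)^{|S|}\mathbb E\|V_S\|^2\ge1-\frac{\theta^2d}w .$$
This proves (2.5). The inequality $\|P^2-Q^2\|_1\le\|P-Q\|(\|P\|+\|Q\|)$ and Cauchy–Schwarz now give
$$\mathbb E_{x\sim\nu}\|\rho_x-\sigma_x\|_1\le2\Delta. \tag{2.6}$$

Define the substitute by
$$P\big(X=x,\ R=(S,y_S)\big)=\nu(x)\,P_x(Y_S=y_S)\,\|V_S(y_S)\|^2,\qquad \tau_{(S,y_S)}=\frac{V_S(y_S)^2}{\|V_S(y_S)\|^2},$$
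omitting values of probability zero. By Lemma 2.4, this is a probability distribution and $\mathbb E|S|\le d$.

The marginal of $X$ is $\nu(x)\operatorname{tr}\sigma_x$, and $\mathbb E[\tau_R\mid X=x]=\sigma_x/\operatorname{tr}\sigma_x$. Since $|\operatorname{tr}\sigma_x-1|\le\|\rho_x-\sigma_x\|_1$, equation (2.6) bounds the error by
$$\tfrac12\,\mathbb E_{x\sim\nu}\big\|(\operatorname{tr}\sigma_x)\rho_x-\sigma_x\big\|_1\le2\Delta\le3\theta\sqrt{d/w}.$$

Finally, condition on $R=(S,y_S)$, where $y_g=(i_g,s_g)$. The density of $X$ with respect to $\nu$ is then $\prod_{g\in S}(1+\theta s_gx_{g,i_g})$. For an unbiased sign $\xi$, its relative entropy is
$$|S|\;\mathbb E\big[(1+\theta\xi)\ln(1+\theta\xi)\big]\le|S|\,\theta^2 .$$
Averaging over $R$ completes the proof. □

#### 2.3.4. A substitute forces the other sketch to be long

Comparing the output of a scheme with $\frac12+6\varepsilon$ gives a test that, with probability at least $2/3$,
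$$\text{accepts if } C>\tfrac12+7\varepsilon,\qquad\text{and rejects if }\ \tfrac15<C<\tfrac12+5\varepsilon. \tag{2.7}$$
This is the only guarantee we use. We need it only for the sets of Section 2.3.1 with $x$ in the support of $\nu$. The following argument adapts [4, Section 3.3].

**Proposition 2.6.** *Assume (2.7). Let $\Lambda\ge42$ be such that independent $x,x'\sim\nu$ satisfy $\langle x,x'\rangle>N/2$ with probability at most $e^{-\Lambda}$. If there is a substitute with error $1/30$ and information $\iota$, where $0<\iota\le\Lambda/120$, then*
$$\iota\cdot\min(b,n)\ge\Lambda/4000 .$$

*Proof.* Put $b^*=\min(b,n)$ and $T=\lfloor\Lambda/(120\iota)\rfloor\ge\Lambda/(240\iota)$. Draw $X$ from the substitute. Given $X$, draw independent copies $R_1,\dots,R_T$ of $R$, and prepare a register $W$ in the state $\omega_X=\omega(B(X))$.

We have $I(W;R_1,\dots,R_T)\le I(W;X)\le b^*\ln2$. By the chain rule, there is $0\le t<T$ for which $H=(R_1,\dots,R_t)$ satisfies
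$$I(W;R_{t+1}\mid H)\le\frac{b^*\ln2}{T}.$$
Let $X'$ be a conditionally independent copy of $X$ given $H$. Apply Pinsker's inequality given $H$, prepare $\tau_{R_{t+1}}$ from $R_{t+1}$, and average over $H$. Using the error bound once for $X$ and once for $X'$, we obtain
$$\operatorname{dist}\big(\mathbb E[\rho_X\otimes\omega_X],\ \mathbb E[\rho_{X'}\otimes\omega_X]\big)\le\frac2{30}+\sqrt{\frac{b^*\ln2}{2T}}. \tag{2.8}$$

Next we show that $X'$ is usually far from $X$. The information bound says that $D(P_X\|\nu)+I(X;R)\le\iota$. Conditional independence gives $I(X;H)\le t\,I(X;R)$, so
$$\mathbb E_H\,D(P_{X|H}\|\nu)=D(P_X\|\nu)+I(X;H)\le T\iota .$$
By convexity, $D(P_{X,X'}\|\nu\otimes\nu)\le2T\iota\le\Lambda/60$. Inequality (2.2) yields
$$P\big(\langle X,X'\rangle>N/2\big)\le\frac1{60}+\frac{\ln2}{\Lambda}\le\frac1{30}.$$

If $A$ is drawn from $x'$, then $C(A,B(x))$ is an average of $m$ independent indicators, and its mean is
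$$\frac12+8\varepsilon\,\frac{\langle x,x'\rangle}{N}\ \ge\ \frac14 .$$
By Hoeffding's inequality, it differs from this mean by $\varepsilon$ or more with probability at most $2e^{-2m\varepsilon^2}<1/30$.

The test (2.7) therefore accepts the first state in (2.8) with probability at least $\frac23-\frac1{30}$. It accepts the second with probability at most $\frac13+\frac2{30}$. Their distance is at least $7/30$, so the square root in (2.8) is at least $1/6$. Hence $b^*\ge T/13\ge\Lambda/(4000\iota)$. □

## 3. Results

We now combine these tools and compare the lower bound with the two methods of Section 2.2.

### 3.1. Space required

**Theorem 3.1.** *Assume (2.1) and let $\kappa=10^{-9}$. Every $(a,b)$-scheme satisfies $a\ge\kappa k$ and $b\ge\kappa kq$. Moreover, for every integer $1\le\ell\le q$,*
$$a\le\frac{\kappa kq}{\ell}\quad\Longrightarrow\quad a\cdot\min(b,n)\ge\kappa\,kn\log_2(1+\ell). \tag{3.1}$$
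*These bounds hold even if accuracy is required only when $C(A,B)>1/5$.*

*Proof.* Take $w=\lfloor q/\ell\rfloor\ge q/(2\ell)$, so that $n/2\le N\le n$, and let $\nu$ be uniform. By Hoeffding's inequality we may take $\Lambda=N/8\ge n/16$, which exceeds $42$.

Suppose that $a\le\kappa kq/\ell$. Since $\theta^2=1024/k$ and $d\le4a$,
$$\theta^2d/w\le8192\kappa<1/8100 .$$
The substitute of Proposition 2.5 thus has error $1/30$, and its information satisfies $\theta^2d\le w/8100\le\Lambda/120$. Proposition 2.6 gives
$$\frac{4096\,a}{k\log_2(1+\ell)}\,\min(b,n)\ge\frac n{64000},$$
which proves (3.1). With $\ell=1$, we conclude that either $a>\kappa kq$ or $an\ge\kappa kn$. In both cases $a\ge\kappa k$.

For the bound on $b$, we may assume $\kappa kq>1$. Take $\ell=1$, let $X$ be uniform, and let $R$ be the entire set $A$ drawn from $X$, with $\tau_R=\rho(A)$. This substitute has error zero. Given $R$, exactly $m$ bits of $X$ are biased, each by $\theta/2$, so it has information $m\theta^2/4=256m/k\le\Lambda/120$. Proposition 2.6 gives $b\ge kq/(256\cdot64000)\ge\kappa kq$. □

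The theorem also applies to the Jaccard index $J$ studied in [14]. Indeed, $C=\frac{m+n}{m}\cdot\frac J{1+J}$, so relative error $\varepsilon$ in $J$ gives additive error at most $\varepsilon$ in $C$.

### 3.2. Comparison with containment min hash

#### 3.2.1. The complete trade-off

Let
$$\mathcal R=\big\{(a,b):\ a\ge k,\ \ b\ge kq,\ \text{ and }\ (ab\ge kn\ \text{ or }\ a\ge kq)\big\}.$$

**Corollary 3.2.** *Assume (2.1). If an $(a,b)$-scheme exists, then $(a/\kappa,b/\kappa)\in\mathcal R$. Conversely, every $(a,b)\in\mathcal R$ admits a scheme with sizes $O(a\log u)$ and $O(b\log u)$. If such a pair has $ab\ge kn$, containment min hash with a truncated filter achieves sizes $O(a\log u)$ and $O(b)$.*

*Proof.* The first claim is Theorem 3.1 with $\ell=1$. For the converse, use Proposition 2.2 if $a\ge kq$. If $ab\ge kn$, put $\alpha=\min(m,\lceil48a\rceil)$ and $L=\min(n,\lceil48b\rceil)$. Each of the four possible products is at least $48kn$, so Proposition 2.1 applies. □

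The change at $a\approx kq$ can be very large. Fix $\varepsilon$, and let $u=2n$ and $q\approx n^{0.01}$. With at most $\kappa kq$ qubits for $A$, the sketch of $B$ needs $\Omega(n^{0.99})$ qubits. If the sketch of $A$ is longer by a factor $O(\log n)$, then $O(n^{0.01}\log n)$ qubits suffice for $B$.

#### 3.2.2. Sets of very different size

When the size ratio is polynomial in the universe size, the logarithmic gap disappears for sketches well below the threshold.

**Corollary 3.3.** *Fix $0<\gamma<1$. Assume (2.1), that $q\ge u^\gamma$, and that $q$ is sufficiently large in terms of $\gamma$. If*
$$\lceil48k\rceil\lceil\log_2u\rceil\le a\le kq^{1-\gamma},$$
*then the least $b$ for which an $(a,b)$-scheme exists is*
$$\Theta_\gamma\Big(kq+\frac{kn\log u}{a}\Big).$$
*Containment min hash with a truncated filter attains this order.*

*Proof.* For the lower bound, apply Theorem 3.1 with $\ell=\lfloor\kappa q^\gamma\rfloor$, for which $\log(1+\ell)=\Omega_\gamma(\log u)$. For the upper bound, apply Proposition 2.1 with $\alpha=\min(m,\lfloor a/\lceil\log_2u\rceil\rfloor)$ and $L=\lceil48kn/\alpha\rceil$. □

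The sample of $\Theta(k)$ elements used in [14] corresponds to $a=\Theta(k\log u)$. At that size and in this regime, every uncoordinated replacement for the Bloom filter needs $\Omega(n)$ qubits.

### 3.3. Shared randomness versus quantum messages

The work of Yao [21] raised the question of whether quantum messages can always replace a public coin efficiently in simultaneous protocols. The published negative answers known to us concern relations, where several outputs may be correct [7, 8]. Proposition 2.5 needs only pairwise independence within a group, and so it also gives a negative answer for a partial Boolean function. The function is a variant of the gapped inner product of [3].

Let $m=2^r$. One party holds $(i_j,s_j)_{j\le m}$ and the other holds $(v_j,t_j)_{j\le m}$, where all pairs lie in $\mathbb F_2^r\times\{\pm1\}$. Let $f$ be the fraction of indices $j$ with $s_j=t_j(-1)^{v_j\cdot i_j}$. The task is to distinguish $f>23/32$ from $f<21/32$ with probability $2/3$.

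**Corollary 3.4.** *With a public coin, classical simultaneous messages of $O(\log m)$ bits solve this task. Without shared randomness or entanglement, quantum simultaneous messages need $\Omega(\sqrt m)$ qubits in total.*

*Proof.* With a public coin, both parties send their pairs at a constant number of common random indices.

For the lower bound, let $m$ be large and take $\varepsilon=1/32$, $\ell=1$, $w=m$ and $n=N=m^2$. Let $\nu$ be the law of $x_{j,i}=t_j(-1)^{v_j\cdot i}$ for independent uniform pairs $(v_j,t_j)$. Its rows are independent, and the bits within a row are unbiased and pairwise independent. The first input names a set $A$ with $C(A,B(x))=f$, so a protocol gives the test (2.7).

For independent $x,x'\sim\nu$, the quantity $\langle x,x'\rangle/N$ is an average of $m$ independent centered variables in $[-1,1]$. We may therefore take $\Lambda=m/8$. If $a\le10^{-5}m$, Proposition 2.5 supplies a substitute with error $1/30$ and information $4a\le\Lambda/120$. Proposition 2.6 then gives $ab\ge m/128000$. Whether or not $a\le10^{-5}m$, we have $a+b=\Omega(\sqrt m)$. □

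## 4. Conclusion

For worst-case estimation without shared randomness or entanglement, in the range (2.1), two methods account for all achievable sketch sizes up to logarithmic factors. Containment min hash with a truncated filter is optimal until the sketch of the small set is about as long as a classic min hash sketch. Beyond that length, quantum fingerprints are optimal. For polynomial size ratios and sketches polynomially below the threshold, the first comparison holds up to a constant factor.

We have located the threshold only to within a factor $O(\log u)$. We have also not determined the exact dependence on a universe much larger than any power of $q$, or on a failure probability tending to zero.

## References

[1] A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 16(3), 1996.

[2] L. Babai and P. G. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. In *Proceedings of CCC*, 1997.

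[3] M. Bavarian, D. Gavinsky, and T. Ito. On the role of shared randomness in simultaneous communication. In *Proceedings of ICALP*, 2014. arXiv:1508.06395.

[4] R. C. Bottesch, D. Gavinsky, and H. Klauck. Equality, revisited. In *Proceedings of MFCS*, 2015. arXiv:1511.01211.

[5] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[6] H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. Quantum fingerprinting. *Physical Review Letters*, 87(16), 2001.

[7] D. Gavinsky, J. Kempe, O. Regev, and R. de Wolf. Bounded-error quantum state identification and exponential separations in communication complexity. In *Proceedings of STOC*, 2006.

[8] D. Gavinsky, J. Kempe, and R. de Wolf. Quantum communication cannot simulate a public coin. arXiv:quant-ph/0411051, 2004.

[9] D. Gavinsky, O. Regev, and R. de Wolf. Simultaneous communication protocols with quantum and classical messages. *Chicago Journal of Theoretical Computer Science*, 2008.

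[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5), 2016.

[11] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

[12] L. Irber et al. Lightweight compositional analysis of metagenomes with FracMinHash and minimum metagenome covers. *bioRxiv*, 2022.

[13] R. Jain and H. Klauck. New results in the simultaneous message passing model. arXiv:0902.3056, 2009.

[14] D. Koslicki and H. Zabeti. Improving min hash via the containment index with applications to metagenomic analysis. Preprint, 2017.

[15] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

[16] A. Lesniewski and M. B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. *Journal of Mathematical Physics*, 40(11), 1999.

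[17] I. Mironov, M. Naor, and G. Segev. Sketching in adversarial environments. *SIAM Journal on Computing*, 40(6), 2011.

[18] I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. In *Proceedings of STOC*, 1996.

[19] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *Proceedings of PODS*, 2014.

[20] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

[21] A. C.-C. Yao. On the power of quantum fingerprinting. In *Proceedings of STOC*, 2003.
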